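# Policies with guarantees for shooting problems with departing targets

Claude

*Autonomous unpublished manuscript*

## Abstract

A vulnerable Red fires at finite-state Markovian Blue targets, one at a time, to maximise her discounted return. Any Blue not under fire may leave, with a probability which depends on its identity and its state. We determine how well this restless bandit problem can be approximated, up to a constant factor, in terms of one parameter. The *depth* $d$ is one more than the number of times that fire can more than halve a single Blue's discount-adjusted departure rate. A polynomial-time algorithm gives a policy earning an $\Omega(1/d)$ fraction of the optimal return, and estimates that return within a factor $O(d)$. For every large fixed $d$, and data given in binary, no polynomial-time algorithm estimates it within $d/20$ unless NP ⊆ BPP. If fire never lowers a Blue's departure probability below its initial value, a single pass through the targets earns $1/13$ of the optimum. The $\Omega(1/d)$ guarantee extends to raids which arrive in an i.i.d. stream.

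## 1 Introduction

The index theorem of Gittins and Jones (1974) requires that projects stand still while they are neglected. Glazebrook, Kirkbride, Mitchell, Gaver and Jacobs (2006), henceforth GKMGJ, applied Nash's (1980) extension of it to air defence. Their shooter, Red, risks her life with each shot and may disengage. They show that an index policy is optimal, provided that Blue targets do not leave individually while she fires elsewhere.

GKMGJ list a changing target population among the features of real conflicts. In Comment (d) of their Section 2 they let each waiting Blue leave with a common probability. The problem becomes a restless bandit (Whittle, 1988), and they propose a heuristic index, following Glazebrook *et al.* (2004), without a guarantee. General restless bandits are intractable (Papadimitriou and Tsitsiklis, 1999), but this does not settle the case in which a neglected project can only disappear.

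The closest guarantees known to us concern other models. Cygan *et al.* (2013) give a constant factor for unit-length jobs with differing geometric patience, and Segev (2024) gives a quasi-polynomial approximation scheme. Xu, Ghuge and Perez-Salazar (2024) allow random service times without preemption. Gupta *et al.* (2011) and Ma (2018) obtain constant factors for preemptive Markovian bandits over a finite horizon, but their arms do not leave. Guha, Munagala and Shi (2010) treat structured restless bandits under the average reward criterion. See Niño-Mora (2023) for a review.

We allow all of the following together:

1. Each Blue is an arbitrary finite Markov chain, which Red may leave and return to at will.
2. The danger to Red depends on the Blue she attacks and on its state.
3. Departure probabilities differ between Blues and change under fire. An alerted aircraft may flee sooner, while a crippled one may be unable to flee.

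The last possibility governs the difficulty. Differences between Blues cost only a constant factor, however large they are, and so does any increase of departure probability under fire. The approximation factor is instead linear in the number of times that one Blue can be slowed down.

Several of our devices are borrowed. Thinning and interleaving one-arm plans from a linear program follows Gupta *et al.* (2011) and Ma (2018). Truncated mean workloads come from Dean, Goemans and Vondrák (2008). Sampling at rate $1/d$ is familiar from sparse packing (Bansal *et al.*, 2012), and counting by random marks from Flajolet and Martin (1985). We believe three ingredients to be new: drawing a target's patience in advance, a system of tolls and debts which makes the loss linear in $d$, and the hardness construction.

Section 2 gives the model. Section 3 treats three cases of a single conflict, and Section 4 treats a stream of raids. Proofs are in the Appendix.

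## 2 A General Model for a Single Conflict with Departures

Red faces $N$ Blues in periods $t=0,1,\ldots$. She observes their states and departures.

(i) Blue $j$ has a finite state space and an initial state $x_j^0$. In each period Red fires at one Blue which is present, holds fire, or stops for good.

(ii) A shot at Blue $j$ in state $x$ has expected return $R_j(x)\ge0$. With probability $P_j(x,y)$ Red survives and the Blue moves to $y$. With the remaining probability Red is killed.

(iii) Every other Blue which is present *waits*. A waiting Blue $j$ in state $x$ leaves for good with probability $\eta_j(x)$, independently of all else. Otherwise its state is unchanged.

(iv) Returns are discounted by $\beta\in(0,1)$. We write $V$ for the optimal expected return over all policies, and put $\delta=1-\beta$.

A dead Blue occupies a harmless absorbing state with no return and with $\eta_j=1$. A disengagement return $R_{\rm dis}\ge 0$ is represented by one more Blue, which never leaves, pays $R_{\rm dis}$ when shot and then ends the conflict.

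We regard discounting as an *external event* which ends the conflict with probability $\delta$ after each period. A shot is *fatal* if Red is killed, or the external event occurs, in its period.

Define the *loss rate*

$$\lambda_j(x)=-\ln[\beta\{1-\eta_j(x)\}]\in[\delta,\infty],\tag{1}$$

with the convention $\infty\cdot0=0$. Divide the path of Blue $j$ into *phases*. The first state of a phase is its *anchor*, and the first anchor is $x_j^0$. When the current anchor is $z$, a new phase begins on entry to any state $x$ with $\lambda_j(x)<\lambda_j(z)/2$. The **depth** $d$ is the greatest number of phases on any possible path of any Blue. It can be found by a longest-path calculation on pairs $(x,z)$.

**Comments**

(a) The depth is at most the number of distinct departure probabilities of a single Blue. If every initial departure probability is at most $1/2$, then (1) also gives

$$d\le 2+\log_2(1/\delta).\tag{2}$$

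(b) The heuristic of GKMGJ has no constant guarantee even when $d=1$. Take harmless Blues, each worth 1 and killed by one shot, with $\eta=1/2$ and $R_{\rm dis}=2$. The index in their equation (10) is $1/(1-\beta/2)<2$, so Red disengages and earns 2. As $N\to\infty$, the return from continued firing tends to $1/\delta$.

(c) Data are rational and written in binary. Red may use random draws whose probabilities can be computed efficiently to any precision. We assume $V>0$. Uninterrupted fire at a suitable Blue then shows that $V\ge2^{-b}$, where $b$ is polynomial in the input length. We write $R_{\max}$ for the largest $R_j(x)$.

## 3 Policies for a Range of Single Conflicts with Departures

Our policies are built from *plans*. A plan is a randomised rule for dealing with one Blue in isolation. It may stop at any time, and it ends at a fatal shot. Let $\bar R_j$ be the expected return of the plan for Blue $j$, and $\kappa_j$ the probability that it fires a fatal shot.

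Each plan will control a finite Markov decision process which terminates under every policy. The achievable expected state–action counts of such a process are exactly the non-negative solutions of its flow equations. Each solution is achieved by a stationary randomised policy (Altman, 1999). The problems (3) and (7) below are therefore linear programs.

### 3.1 Model A – Fire never slows a Blue's departure

Suppose that $\eta_j(x)\ge\eta_j(x_j^0)$ for all $j$ and $x$. This covers the departure model of GKMGJ, and also allows each Blue its own departure probability. Write $\eta_j=\eta_j(x_j^0)$ and $\lambda_j=\lambda_j(x_j^0)$. Choose an integer $T$ with $\beta^TR_{\max}/\delta\le V/100$. By Comment (c), $T$ can be taken polynomial in the input length and $1/\delta$.

A plan for $j$ either declines to act or chooses a *rank* $\ell_j\in\{0,\ldots,T\}$. It then takes a test, which it passes with probability $e^{-\lambda_j\ell_j}$. If it passes, it fires up to a stopping time no greater than $T$. Let $S_j$ be the number of shots fired. Choose plans to

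$$\begin{aligned}\text{maximise }&\sum_j\bar R_j\\ \text{subject to }&\sum_j\kappa_j\le\frac17,\\ &\sum_jE\big[I(\ell_j\le t)\min(S_j,t+1)\big]\le\frac{13}{42}(t+1),\quad 0\le t\le T.\end{aligned}\tag{3}$$

Red draws the ranks independently and considers the ranked Blues in increasing order, breaking ties by $j$. Suppose the turn of $j$ comes in period $t$. She skips it if it has left or if $t>\ell_j$. Otherwise she engages it with probability $e^{-\lambda_j\ell_j}/(1-\eta_j)^t$, and fires as its plan directs. Skipping takes no time, and she never returns to a Blue.

**Theorem 1** *In Model A this single-pass policy earns at least $V/13$. It is computable in time polynomial in the input length and $1/\delta$.*

**Comment**

By linear programming duality, each optimal plan solves a one-target problem with a price on Red's life and prices on her time. Unlike the index of GKMGJ, these prices depend on the whole raid.

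### 3.2 Model B – Departure probabilities vary freely under fire

We now place no restriction on the $\eta_j(x)$. Red may wish to cripple one Blue, attend to others, and finish it later. We let her set a Blue aside only at the start of a phase.

Choose an integer $A\ge1$, of magnitude polynomial in the input length, such that

$$\varepsilon_A:=Nd\,e^{-A}R_{\max}/\delta\le V/20.\tag{4}$$

Put $v_k=(1+1/d)^k$, and let $K$ be the least integer with $v_K\ge1+2dA/\delta$.

A plan has a *level* $k\in\{0,\ldots,K\}$, initially 0. Higher levels will receive later service. At the start of each phase, with anchor $z$, the plan either stops or moves to a level $k'\ge k$. The *size* of the move is

$$a=\lambda_j(z)(v_{k'}-v_k).$$

We admit every move with $a\le2A$ and none with $a>3A$. For each admitted move, fix an integer $G\ge0$ and a *toll* $f$ such that

$$e^{a/4}-2\le G\le e^{a/4},\qquad f=\ln\Big(1+\frac{G}{2d}\Big).\tag{5}$$

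The latitude in these choices allows them to be made in polynomial time. After its move the plan takes a test, which it passes with the rational probability $e^{-f}$. Failure ends the plan. If it passes, it may fire during that phase.

To avoid recording the number of shots, give each shot an independent *mark* in $\{0,\ldots,K\}$, which is at least $k$ with probability $1/v_k$. Let $B_{jk}$ be the event that some shot at $j$, fired at level at most $k$, has mark at least $k$. Let $S'_{jk}$ count the shots at level at most $k$ for which no earlier shot has mark at least $k$. Since levels never decrease,

$$P(B_{jk})=E(S'_{jk})/v_k.\tag{6}$$

The state of a plan consists of the Blue's state, the anchor, the level, the largest mark so far, and whether a move is due. There are polynomially many such states, and (6) is linear in the expected state–action counts. Let $\Lambda$ be the value of the program

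$$\text{maximise }\sum_j\bar R_j\quad\text{subject to}\quad\sum_j\kappa_j\le1,\qquad\sum_jP(B_{jk})\le7\quad(0\le k\le K).\tag{7}$$

Red combines optimal stationary plans as follows.

1. She *selects* each Blue independently with probability $p=1/(2000d)$. Each selected Blue receives an independent offset $U_j$, uniform on $(0,d)$, and a *debt* $D=0$. Its plan stops or announces its first move.

2. The *priority* of Blue $j$ is $U_j$ plus the level it last announced. Among selected Blues whose plans have not ended, Red takes the one of smallest priority. If there is none, she stops.

3. Suppose this Blue has waited $W$ periods at its anchor $z$, and that its move has toll $f$. Put
$$h=\lambda_j(z)W,\qquad \pi=\exp\{-\max(h,\,f-D)\}.$$
In place of the plan's test, Red *retains* the Blue with overall probability $\pi$. That is, she drops it if it has left, and otherwise retains it with probability $\pi/\{1-\eta_j(z)\}^W\le1$. Its debt becomes $(D+h-f)^+$. Dropping a Blue ends its plan.

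4. If the Blue is retained, she fires until its plan stops or a new phase begins. In the latter case the plan stops or announces its next move. She then returns to step 2.

Only shots take time.

**Theorem 2** *For every conflict of depth $d$, the number $\Lambda$ and the above policy are computable in time polynomial in the input length. The policy's return $V_B$ satisfies*

$$\frac{V}{33000\,d}\le\frac{\Lambda}{11000\,d}\le V_B\le V.$$

*It fires at each Blue in at most $d$ uninterrupted spells.*

**Comments**

(a) The constant has not been optimised. The guarantee does not otherwise depend on $N$, the state spaces, the risks to Red or the spread of departure probabilities between Blues.

(b) The debt records how far real waiting has exceeded what the plan allowed for. Red recovers it by being more lenient at later tests.

### 3.3 Model C – Cumulative damage slows Blue down

We now specialise to a cumulative damage model like Model 2 of GKMGJ. Red is invulnerable and has no disengagement return. A shot either has no effect or advances a Blue to its next damage state, the last of which is death. Every kill is worth 1. The departure probability of a live Blue is at most $1/2$ and decreases with its damage.

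An algorithm *estimates $V$ within $\gamma$* if it returns a number in $[V/\gamma,V]$.

**Theorem 3** *The following hold for Model C, with data in binary.*

*(i) For each sufficiently large fixed $d$, no polynomial-time algorithm estimates $V$ within $d/20$ on conflicts of depth at most $d$, unless NP ⊆ BPP.*

*(ii) For each $\epsilon>0$, no polynomial-time algorithm estimates $V$ within $N^{1-\epsilon}$, or within $\{\log_2(1/\delta)\}^{1-\epsilon}$, unless P = NP.*

**Comments**

(a) Theorems 2 and 3(i) show that the best polynomial-time factor is of exact order $d$, unless NP ⊆ BPP. By (2) and part (ii), the logarithmic dependence on the horizon $1/\delta$ is also nearly best possible.

(b) The proof uses probabilities which are exponentially small in a power of the input length. It does not exclude better algorithms whose running time is polynomial in $1/\delta$.

## 4 Future Opportunities – A Stream of Overlapping Raids

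GKMGJ model Red's future as either separated raids or a stream of single targets, and suggest combining the two. We consider a discrete-time combination which includes departures.

There is a finite list of raid types $r$. Each is a collection of Blues as in Section 2, with depth at most $d$ and no disengagement return. Initially no Blues are present. At the start of each period, independently, a raid of type $r$ arrives with probability $\sigma_r$, where $\sum_r\sigma_r\le1$. Red may fire at any Blue present, so she may interleave raids. Let $V^\infty$ be her optimal return.

Choose plans for the Blues of all raid types to maximise $\delta^{-1}\sum_r\sigma_r\sum_j\bar R_{rj}$. Impose the constraints of (7) on each raid type, together with

$$\sum_r\sigma_r\sum_j\kappa_{rj}\le\delta.\tag{8}$$

If a raid arrives while Red is free, she applies the policy of Section 3.2 to it. She ignores raids which arrive while she is occupied. When that policy stops, she is free again.

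**Theorem 4** *With $A$ chosen as in Appendix A.5, this policy is computable in polynomial time and earns at least $V^\infty/(66000\,d)$.*

**Comment**

Constraint (8) plays the part of the disengagement level in GKMGJ. The more frequent the raids, the less risk Red may accept per raid on average. Arrival probabilities which vary with time are not covered.

## Appendix

### A.1 Drawing a Blue's patience in advance

**Lemma 5** *Fix a policy $\nu$ and a Blue $j$. Let $E_1,\ldots,E_d$ be independent unit exponential variables. There is a randomised rule which fires only at $j$, learns $E_i$ when phase $i$ begins, and assigns a notional period to each shot, such that:*

*(a) the periods, states and outcomes of its shots have the same joint law as those of the shots which $\nu$ fires at $j$;*

*(b) at any shot in phase $i$, the sum of $\lambda_j$ over the notional periods in which $j$ has so far waited during that phase is less than $E_i$.*

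*Proof.* The rule runs the conflict under $\nu$. Shots at $j$ are real, and everything else is simulated.

In a period in which $j$ waits in state $x$, say that a *loss* occurs if $j$ leaves or the external event happens. A loss has probability $1-e^{-\lambda_j(x)}$ and is independent of the other transitions in that period. After a loss, $j$ is never shot again.

The rule declares a loss, and stops, when the sum in (b) first reaches $E_i$. By lack of memory this gives the correct conditional probability in every period. The rule also stops when the simulated conflict ends for any other reason. ∎

We use the lemma with a change of weights. Suppose that at the start of phase $i$ a plan draws $E_i$ from a density $\theta e^{-u}/g(u)$ on an interval $J$. This density must have mass at most 1, and the plan stops with the remaining probability. It then passes a test with probability $g(E_i)$, where $g$ may depend on the past. The joint density of drawing $u$ and passing is $\theta e^{-u}$. Hence:

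> **(W)** For records which end with a shot in phase $i$, probabilities under the plan equal $\theta^i$ times those in Lemma 5, restricted to $E_1,\ldots,E_i\in J$.

### A.2 Proof of Theorem 1

*The value of (3).* Let $\nu$ be an optimal policy stopped after $T$ periods. It earns at least $0.99V$. In Model A every Blue has a single phase.

For Blue $j$, associate with $u\ge0$ the rank $\ell(u)=\min\{T,\lfloor6u/(7\lambda_j)\rfloor\}$. Draw $E_1$ from the density

$$\tfrac17e^{-u+\lambda_j\ell(u)}\le\tfrac17e^{-u/7},$$

whose mass is at most 1. Choose rank $\ell(E_1)$ and, on passing the test, follow Lemma 5. By (W), the total return of these plans is $1/7$ of the return of $\nu$. Also $\sum_j\kappa_j\le1/7$, since $\nu$ fires at most one fatal shot.

Suppose $\ell_j\le t$. Every shot at $j$ then follows fewer than $7(t+1)/6$ notional waiting periods. This holds by Lemma 5(b) if $\ell_j<T$, and by the truncation of $\nu$ if $\ell_j=T$. The first $t+1$ shots at $j$ therefore lie in periods numbered below $7(t+1)/6+t$. There are at most $13(t+1)/6$ such periods, and $\nu$ fires at most once in each. Applying (W) and summing over $j$ gives the remaining constraints. Thus (3) has value at least $0.99V/7$.

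*The single pass.* If the turn of $j$ comes by period $\ell_j$, it is present and engaged with probability $e^{-\lambda_j\ell_j}$, whatever happened at earlier turns. We may therefore generate independent runs of the optimal plans in advance, tests included.

Condition on the run of $j$, with rank $\ell$. Red executes it in full unless another run contains a fatal shot, or

$$\sum_{i\ne j}I(\ell_i\le\ell)\min(S_i,\ell+1)\ge\ell+1.$$

By (3) and Markov's inequality, these events have total probability at most $1/7+13/42=19/42$. Red therefore earns at least $(23/42)(0.99V/7)>V/13$.

A plan's state is its rank, its number of shots and the Blue's state. So (3) has size polynomial in the input length and $T$. ∎

### A.3 Proof of Theorem 2

**Lemma 6** *Let a policy $\nu$ earn $R(\nu)$ and fire a fatal shot with probability $\kappa(\nu)$. There are plans feasible for (7) with*

$$\sum_j\bar R_j\ge\{R(\nu)-\varepsilon_A\}/e,\qquad\sum_j\kappa_j\le\kappa(\nu).$$

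*Proof.* Fix $j$, and suppose phase $i$ begins at level $k$ with anchor $z_i$. With $u\in[0,A]$ associate the largest level $k'$ such that

$$v_{k'}\le v_k+2u/\lambda_j(z_i).\tag{9}$$

There are at most $d$ such steps, each adding at most $2A/\delta$, so the cap $K$ never restricts this choice. The move has size at most $2u$, so it is admitted. By (5), its pass probability $g(u)$ satisfies

$$\int_0^A\frac{e^{-u}}{g(u)}\,du\le\int_0^\infty e^{-u}\Big(1+\frac{e^{u/2}}{2d}\Big)du=1+\frac1d.$$

We may thus follow Lemma 5 and apply (W) with $J=[0,A]$ and $\theta=d/(d+1)$. Note that $1/e\le\theta^i\le1$ for $i\le d$.

The bound on $\sum_j\kappa_j$ is immediate. In Lemma 5, even given all the $E_i$, each shot is fatal with probability at least $\delta$. The conditional expected return from $j$ is therefore at most $R_{\max}/\delta$. So restricting the $E_i$ to $[0,A]$ loses at most $\varepsilon_A$ over all Blues. This gives the bound on returns.

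It remains to bound $\sum_jP(B_{jk})$. Each rounding in (9) loses a factor of at most $1+1/d$, so the level $k_i$ in phase $i$ satisfies

$$e\,v_{k_i}\ge1+\sum_{l\le i}2E_l/\lambda_j(z_l).$$

Throughout phase $l$ the loss rate is at least $\lambda_j(z_l)/2$. By Lemma 5(b), a shot at level at most $k$ therefore follows at most $w=\lfloor3v_k-1\rfloor$ notional waiting periods.

Attach independent marks to the shots of $\nu$. Call a shot *prompt* if its target has waited at most $w$ periods in all. By (W), $\sum_jP(B_{jk})$ is at most the expected number of Blues which receive a prompt shot with mark at least $k$ under $\nu$.

Periods $t<2w$ contribute at most $2w/v_k\le6$. At most one Blue receives a prompt shot in a period $t\ge2w$. Indeed, the first Blue to do so has by then received at least $w+1$ shots, and every other Blue still present has waited through all of them. The total is at most 7. ∎

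**Lemma 7** *For any stationary plans feasible for (7), the policy of Section 3.2 earns at least $\sum_j\bar R_j/(11000d)$. It fires a fatal shot with probability at most $\sum_j\kappa_j$.*

*Proof.* **Step 1: a coupling.** For each Blue, generate a *script*: the moves, shots, marks and outcomes of its plan if every test were passed. Also generate its selection, its offset and a unit exponential variable $Z_j$. All these objects are independent.

Let $f_1,f_2,\ldots$ be the tolls in the script. The *nominal run* is the script cut off at the first test $i$ for which $Z_j\le f_1+\cdots+f_i$. It has the law of the plan.

Let $h_i$ and $D_i$ be the value of $h$ and the new debt at the Blue's $i$th turn. Let Red retain it at that turn exactly when

$$Z_j>f_1+\cdots+f_i+D_i.\tag{10}$$

The right side increases at turn $i$ by $\max(h_i,f_i-D_{i-1})\ge0$. By lack of memory, (10) gives the prescribed conditional probability $\pi$. Red inspects a Blue only at its turns, so this construction has the law of her policy.

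Since $D_i\ge0$, the shots really fired at each Blue form an initial part of its nominal run. This proves the claim about fatal shots. Each Blue's priorities are non-decreasing, so Red fires all her shots in order of priority.

**Step 2: nominal workloads.** Let $S_{jk}$ count the nominal shots at $j$ with level at most $k$. Outside $B_{jk}$ we have $S_{jk}=S'_{jk}$. By (6) and (7),

$$\sum_jE\min(1,S_{jk}/v_k)\le\sum_j\big\{E(S'_{jk})/v_k+P(B_{jk})\big\}\le14.\tag{11}$$

**Step 3: waiting times.** Condition on Blue $j$ being selected, and on its script and offset. Fix one shot of the script, in phase $m\le d$. For $i\le m$ let $\lambda_i$, $k_i$, $a_i$ and $f_i$ be the anchor's loss rate, the level, the move size and the toll. Put $k_0=0$ and $\Delta_i=v_{k_i}-v_{k_{i-1}}$, so that $a_i=\lambda_i\Delta_i$.

Let $\bar W_i$ count the nominal shots of other selected Blues whose priorities lie between $k_{i-1}+U_j$ and $k_i+U_j$. For $i=1$, omit the lower limit. The real wait of $j$ before turn $i$ is at most $\bar W_i$. We claim that

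$$E\min(1,\bar W_i/u)\le14p\,(3+6\Delta_i/u),\qquad u>0.\tag{12}$$

A counted shot has level at most $b=\min(K,k_i+d)$, and $v_b\le3v_{k_i}$. Given another Blue's nominal run, its uniform offset causes each of its shots to be counted with probability at most $q$. Here $q=1$ if $i=1$, and $q=\min\{1,(k_i-k_{i-1})/d\}$ otherwise. The function $\min(1,\cdot)$ is subadditive and concave, so (11) gives

$$E\min(1,\bar W_i/u)\le p\sum_{l\ne j}E\min(1,qS_{lb}/u)\le14p\max(1,3qv_{k_i}/u).$$

The function $n\mapsto1-(1+1/d)^{-n}$ is increasing and concave. It vanishes at 0 and is at least $1/2$ at $n=d$. Hence $qv_{k_i}\le2\Delta_i$ for $i\ge2$, which gives (12).

For $i=1$ we have $v_{k_1}=1+\Delta_1$. Since $\bar W_1$ is an integer, we may first replace $u$ by $\max(u,1)$ without changing the left side. This again gives (12).

**Step 4: tolls.** By (5), every move satisfies

$$e^{a/4}\le2+G=2\{1+d(e^f-1)\}\le2e^f(1+df).$$

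Since $\ln(1+x)\le\sqrt x$, it follows that $a\le3+4f+4\sqrt{df}$.

Put $F_i=f_i+\cdots+f_m$ and $F_{m+1}=0$. Then

$$\sum_{i\le m}\frac{f_i}{(1+F_i)^2}\le\sum_{i\le m}\Big(\frac1{1+F_{i+1}}-\frac1{1+F_i}\Big)\le1.$$

The Cauchy–Schwarz inequality now gives

$$\sum_{i\le m}\frac{a_i}{1+F_i}\le3m+4m+4\sqrt{dm}\le11d.\tag{13}$$

**Step 5: debts.** Put $\bar h_i=\lambda_i\bar W_i$ and

$$Y=\sum_{i\le m}\min\Big(1,\frac{\bar h_i}{1+F_i}\Big).$$

Apply (12) with $u=(1+F_i)/\lambda_i$. If $\lambda_i=\infty$, then $\Delta_i=0$ and we use $u=1$ instead. With (13) this gives

$$E(Y)\le14p(3d+66d)=966pd.$$

Let $\mathcal G$ be the event that $Y<1$ and no other selected Blue has a fatal nominal shot. Then $P(\mathcal G)\ge1-966pd-p\ge1/2$. Moreover, $\mathcal G$ is independent of $Z_j$.

On $\mathcal G$ no term of $Y$ is truncated. Since $F_i\le F_n$ for $i\ge n$,

$$\sum_{i=n}^m\bar h_i\le(1+F_n)Y\le1+F_n,\qquad n\le m.$$

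Define $\bar D_0=0$ and $\bar D_i=(\bar D_{i-1}+\bar h_i-f_i)^+$. These numbers bound the real debts from above. The recursion is Lindley's, and unwinding it gives

$$\bar D_m=\max\Big\{0,\ \max_{n\le m}\sum_{i=n}^m(\bar h_i-f_i)\Big\}\le1.$$

The quantities $f_1+\cdots+f_i+\bar D_i$ are non-decreasing in $i$. So on $\mathcal G$, every threshold in (10) up to turn $m$ is at most $F_1+1$.

The chosen shot is therefore fired whenever $\mathcal G$ occurs and $Z_j>F_1+1$. Allowing for the selection of $j$, its probability given the script is at least $pe^{-F_1}/(2e)$. Its probability of belonging to the nominal run is $e^{-F_1}$. Returns are non-negative, so summing over shots and Blues shows that Red earns at least

$$\frac p{2e}\sum_j\bar R_j\ge\frac{1}{11000d}\sum_j\bar R_j.\qquad∎$$

Lemma 6 and (4) give $\Lambda\ge0.95V/e\ge V/3$, and Lemma 7 gives the bound on $V_B$. Finally, $K=O\{d\log(2dA/\delta)\}$ and all coefficients of (7) are rationals of polynomial length. This proves Theorem 2. ∎

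### A.4 Proof of Theorem 3

We use two published results, both established by gap reductions.

* For every $\epsilon>0$ and all sufficiently large $k$, the maximum number of disjoint sets in a family of $k$-element sets cannot be approximated in polynomial time within $k/(12+\epsilon)$, unless NP ⊆ BPP (Lee, Svensson and Thiery, 2025).
* For every $\epsilon>0$, it is NP-hard to approximate the independence number of an $N$-vertex graph within $N^{1-\epsilon}$ (Zuckerman, 2007).

*Construction.* For each $j\le N$, let $H_j$ and $L_j$ be disjoint subsets of $\{1,\ldots,m\}$, with $H_j$ non-empty. Distinct $i$ and $j$ *clash* if $H_i$ meets $H_j\cup L_j$, or $H_j$ meets $H_i\cup L_i$. Let $\alpha\ge1$ be the largest size of a clash-free set. Put

$$Q=40N^2m,\qquad M=2NmQ^2,\qquad u_s=M^{4s},\qquad\delta=M^{-4m-4}.$$

Blue $j$ has one live damage state for each $s\in H_j\cup L_j$, in increasing order of $s$. In state $s$, a shot advances it with probability $1/x$, and its departure probability is $1/y$, where:

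| State | Mean work $x$ | Mean patience $y$ |
|---|---|---|
| heavy, $s\in H_j$ | $M^3u_s$ | $u_s$ |
| light, $s\in L_j$ | $Mu_s$ | $M^2u_s$ |

Mean patience increases along each chain. This is an instance of Model C, of polynomial length, with depth at most $\max_j|H_j\cup L_j|$. We claim that

$$\alpha-0.2\le V\le\alpha+0.1.\tag{14}$$

For each Blue and live state, sample two independent geometric variables in advance. One is the number of shots needed to advance, and the other is the number of waiting periods which causes departure. Each falls outside $[\text{mean}/Q,\ Q\cdot\text{mean}]$ with probability at most $2/Q$. The event $\mathcal T$ that all lie within these ranges thus has probability at least $1-1/(10N)$.

*Upper bound.* On $\mathcal T$, a Blue which gets past a state of mean patience $y$ has waited at most $mQy$ periods in all by that time.

Suppose that $i$ and $j$ are both killed, where $s$ is heavy for $i$ and is also a state of $j$. Whichever gets past $s$ later has waited through all the other's work in $s$. In either order, the table shows that the earlier Blue's mean work is at least $M$ times the later Blue's mean patience. This is impossible on $\mathcal T$, because $M/Q>mQ$.

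The Blues killed on $\mathcal T$ are therefore clash-free, and $V\le\alpha+N/(10N)$.

*Lower bound.* Fix a clash-free set of size $\alpha$. For $s=1,\ldots,m$ in turn, Red takes each member having state $s$ and fires until it advances. For each $s$, there is either one heavy member alone or only light members.

On $\mathcal T$, a heavy member's turn comes by time $NmQM^3u_{s-1}=u_s/(2Q)$. A light member's turn comes by time $NmQMu_s=M^2u_s/(2Q)$. So no member leaves. All are killed by time $NmQM^3u_m=1/(2Q\delta)$, when the discount factor is at least $1-1/(2Q)$. Hence

$$V\ge\alpha\{1-1/(10N)-1/(2Q)\}\ge\alpha-0.2.$$

*Conclusion.* By (14), $0.8\alpha\le V\le1.1\alpha$. An estimate of $V$ within $\gamma$ thus gives an estimate of $\alpha$ within $1.375\gamma$.

For (i), let the $H_j$ be the sets of a $d$-set packing instance, and let every $L_j$ be empty. The depth is at most $d$, and $1.375d/20<d/13$.

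For (ii), given a graph on $N$ vertices, take $m=N$ and $H_j=\{j\}$, and let $L_j$ be the set of neighbours of $j$. Then $\alpha$ is the independence number, and $\log_2(1/\delta)=O(N\log N)$. Either estimate in (ii) would approximate $\alpha$ within $N^{1-\epsilon/2}$ for large $N$. ∎

### A.5 Proof of Theorem 4

Discard types with $\sigma_r=0$, and assume $V^\infty>0$. As in Comment (c) of Section 2, we can choose $A$ of polynomial magnitude such that $\varepsilon_A\le\delta V^\infty/20$ for each raid type.

Fix any policy $\nu$ for the stream. Let $w_{rt}\le\sigma_r\beta^t$ be the probability that the conflict reaches period $t$ and a raid of type $r$ then arrives. Conditional on this event, the treatment of that raid by $\nu$ is a randomised policy for a single conflict. It simulates the other raids, holds fire when $\nu$ shoots at them, and stops if one of them kills Red.

Mix these policies over $t$ with weights $\delta w_{rt}/\sigma_r$, and stop at once with the remaining probability. Call the result $\nu_r$. Since $\nu$ fires at most one fatal shot,

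$$\sum_r\sigma_rR(\nu_r)=\delta R(\nu),\qquad\sum_r\sigma_r\kappa(\nu_r)\le\delta.$$

Apply Lemma 6 to each $\nu_r$ and take the supremum over $\nu$. The program of Section 4 then has value $\Lambda^\infty\ge0.95V^\infty/e\ge V^\infty/3$.

Under the proposed policy, a cycle begins in each period in which Red is free. It consists of either one idle period or the engagement of a newly arrived raid. Given that it begins, every cycle has the same law.

By Lemma 7, a cycle earns at least $\delta\Lambda^\infty/(11000d)$ in expectation. By Lemma 7 and (8), it ends the conflict with probability at most $2\delta$. The expected number of cycles is therefore at least $1/(2\delta)$, and Red earns at least $\Lambda^\infty/(22000d)\ge V^\infty/(66000d)$. ∎
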